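\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\inv}{^{-1}}
\newcommand{\nO}[1]{\|#1\|_{0,\Omega}}
\newcommand{\no}[1]{\|#1\|_{0,\omega}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Space-time metamorphosis: a short proof of well-posedness for the inner problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Well-posedness for the Inner Problem}
\institute{}
\maketitle

\begin{abstract}
We consider the inner problem of space-time metamorphosis: for a fixed velocity,
join two images by the path whose material derivative is smallest in $L^2$. The
velocity is Lipschitz in space, with a norm that is square integrable in time,
and is either periodic or zero on the spatial boundary. We give a short proof of
the existence, uniqueness and stability theorem of Bock and Cotter. One change
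of variables in the definition of the weak derivative shows that the known
streamline formula is the unique variational solution. The proof uses no density
theorem for the graph space, no Poincar\'e inequality, no Riesz representation
and no spatial derivative of the flow. It applies to all $L^2$ images and gives
an explicit constant.
\keywords{Shape analysis \and Metamorphosis \and Least-squares advection.}
\end{abstract}

\section{Introduction}

\emph{Metamorphosis} \cite{MY,TYa,TYb} compares two images by transporting one
towards the other while letting intensities change along the way. The cost of a
matching is the kinetic energy of the velocity plus a penalty on the change of
intensity. Bock and Cotter \cite{BC} pose this problem over space-time and split
it into an \emph{outer problem} for the velocity and an \emph{inner problem} for
the image. Their finite element method rests on the well-posedness of the inner
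problem, which is the subject of this paper.

Let $\omega$ be the cube $(0,1)^d$ or the flat torus
$\mathbb R^d/\mathbb Z^d$. Put $\Omega=(0,1)\times\omega$,
$\Gamma_j=\{j\}\times\omega$ and $\Gamma=\Gamma_0\cup\Gamma_1$. We write
$\nO{\cdot}$ and $\no{\cdot}$ for the $L^2$ norms and
$D=\partial_t+u\cdot\nabla$ for the material derivative, which is denoted
$\mathbf b\cdot\nabla_t$ in \cite{BC}. For a velocity $u$, a template $I_0$ and
a target $I_1$, the inner problem is
\begin{equation}\label{min}
\text{minimize }\ \tfrac12\nO{DI}^2\quad\text{subject to}\quad
I|_{\Gamma_j}=I_j,\quad j=0,1,
\end{equation}
over the graph space $G$ of $D$. The main theorem of \cite{BC} states that, for
spatially Lipschitz $u$ as in Assumption~\ref{ass} below and data in $H^{1/2}$,
the optimality system of \eqref{min} has a unique solution, whose graph norm is
controlled by the $L^2$ norm of the data. Section~\ref{sec:method} proves this
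under the same assumption, for all data in $L^2$ (Theorem~\ref{main}).
Section~\ref{sec:summary} is a summary.

We compare the argument with the two earlier approaches. The proof in \cite{BC}
follows the least-squares theory of \cite{BG,DMMO}. It quotes a density theorem
for $G$, derives a trace inequality, a Poincar\'e inequality and a trace theorem,
extends the data to $\Omega$, and applies the Riesz theorem. We use none of these
steps. The second approach is Lagrangian. For velocities that are continuously
differentiable in space, Trouv\'e and Younes \cite{TYa} identify the weak
material derivative with the derivative along the flow; see also
\cite[Sect.~2.2]{ENR}. This is the closest earlier work. The corresponding
reduction of the problem at fixed velocity appears in \cite[Sect.~9]{HTY} and
\cite[Sect.~7.2]{RY}, and the resulting formula for $I$, involving the Jacobian
determinant of the flow, is in \cite{BC} itself. Bock and Cotter do not base
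their theorem on it, and they point out that it gives no traces for a general
element of $G$.

We take the Lagrangian route and remove the calculus of Jacobians from it. The
determinant is replaced by a Radon--Nikodym density, of which we initially know
only that it is bounded above and below. The change of variables is carried out
with this unknown weight. Liouville's equation for the weight is then the special
case $f=1$ of the resulting identity, so it needs no separate proof. Thus the
variational equation of the flow, Jacobi's formula, the transport theorem of
Reynolds and commutator estimates are all unnecessary, and Lipschitz velocities
cost nothing extra. What remains is one lemma and one integration in time.

\section{Variational Setting}\label{sec:method}

The hypothesis on the velocity is that of \cite{BC}.

\begin{assumption}\label{ass}
The field $u:\Omega\to\mathbb R^d$ is measurable, $u(t,\cdot)$ is Lipschitz for
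each $t$, and
\[
m(t)=\sup|u(t,\cdot)|+\operatorname{Lip}u(t,\cdot)
\]
belongs to $L^2(0,1)$. If $\omega$ is the cube, then $u(t,\cdot)=0$ on
$\partial\omega$.
\end{assumption}

We set $K=\int_0^1m\dd t$ and $M=e^{dK}$. Let $\varphi_t$ be the flow, defined by
$\dot\varphi_t=u(t,\varphi_t)$ and $\varphi_0=\mathrm{id}$. It maps $\omega$ onto
itself: in the case of the cube, extend $u$ by zero and note that all points
outside $\omega$ are at rest. By Gr\"onwall's inequality, $\varphi_t$ and
$\varphi_t\inv$ are $e^K$-Lipschitz. For $s\le t$ it follows that
\begin{equation}\label{time}
|\varphi_t\inv(y)-\varphi_s\inv(y)|
\le e^K|y-\varphi_t(\varphi_s\inv(y))|\le e^K\int_s^tm(r)\dd r .
\end{equation}
Hence $X(t,x)=(t,\varphi_t(x))$ is a homeomorphism of $\Omega$. We write
$\tilde f=f\circ X$.

For $f,g\in L^2(\Omega)$, the equation $Df=g$ has its distributional meaning:
\begin{equation}\label{weak}
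\int_\Omega f\,D\psi+(g+f\dv u)\,\psi=0,\qquad\forall\psi\in C_c^\infty(\Omega).
\end{equation}
The graph space, its norm and the energy form are
\begin{gather*}
G=\{f\in L^2(\Omega)\mid Df\in L^2(\Omega)\},\\
\|f\|_G^2=\nO f^2+\nO{Df}^2,\qquad a(f,v)=\int_\Omega Df\,Dv .
\end{gather*}

Besides mollification and the theorems of Fubini and Radon--Nikodym, we use two
textbook facts; see e.g.\ \cite{EG}.
\begin{enumerate}
\item[(a)] An $L$-Lipschitz map multiplies $d$-dimensional volume by at most
$L^d$.
\item[(b)] For $F,H\in L^1(\Omega)$, we have $\partial_tF=H$ in distributions if
and only if, for almost every $x$, the function $F(\cdot,x)$ has an absolutely
continuous representative on $[0,1]$ with derivative $H(\cdot,x)$.
\end{enumerate}

\subsection{Inner Problem}

We first write down the candidate solution and then show that it solves the
variational problem.

\subsubsection{Analytical Solution.}

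By (a) and Fubini's theorem, $M\inv|E|\le|X(E)|\le M|E|$ for every Borel set
$E\subset\Omega$. The measure $E\mapsto|X(E)|$ therefore has a density $\Phi$,
and
\begin{equation}\label{cov}
M\inv\le\Phi\le M,\qquad
\int_\Omega f=\int_\Omega\Phi\tilde f,\quad\forall f\in L^1(\Omega).
\end{equation}
In particular, $f\mapsto\tilde f$ is an isomorphism of $L^2(\Omega)$.

Given $I_0,I_1\in L^2(\omega)$, put $B=I_1\circ\varphi_1$. By (a),
$\no B^2\le M\no{I_1}^2$. Define $I$ by
\begin{equation}\label{formula}
\tilde I(t,x)=I_0(x)+\frac{\gamma_t(x)}{\gamma_1(x)}\big(B(x)-I_0(x)\big),
\qquad\gamma_t(x)=\int_0^t\frac{\dd s}{\Phi(s,x)} .
\end{equation}
This is the formula of \cite{BC}, with $\Phi$ in the role of the Jacobian
determinant. Since $\gamma_1\ge M\inv$, we have
\begin{equation}\label{flux}
\Phi\,\partial_t\tilde I=\lambda,\qquad\text{where }
\lambda=\frac{B-I_0}{\gamma_1}\in L^2(\omega)\text{ does not depend on }t.
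\end{equation}

\subsubsection{Primal Formulation.}

The following lemma is all that we need to know about $G$.

\begin{lemma}[Streamline derivative]\label{lem}
Under Assumption~\ref{ass}, two functions $f,g\in L^2(\Omega)$ satisfy $Df=g$ if
and only if $\partial_t\tilde f=\tilde g$.
\end{lemma}

\begin{proof}
Put $c=(\dv u)\circ X\in L^2(\Omega)$. We first show that
\begin{equation}\label{equiv}
Df=g\quad\Longleftrightarrow\quad
\partial_t(\Phi\tilde f)=\Phi(\tilde g+c\tilde f).
\end{equation}
For smooth $\psi$ the chain rule gives $(D\psi)\circ X=\partial_t\tilde\psi$. By
\eqref{weak} and \eqref{cov}, the left side of \eqref{equiv} therefore says that
\begin{equation}\label{test}
\int_\Omega\Phi\tilde f\,\partial_t\eta+\Phi(\tilde g+c\tilde f)\,\eta=0
\end{equation}
for all $\eta=\tilde\psi$ with $\psi\in C_c^\infty(\Omega)$. The right side says
that \eqref{test} holds for all $\eta\in C_c^\infty(\Omega)$. Only the test
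functions differ.

Assume the right side. Each $\tilde\psi(\cdot,x)$ is absolutely continuous and
vanishes at $t=0,1$. By (b), integration by parts in $t$ gives \eqref{test} for
$\eta=\tilde\psi$.

Assume the left side, and let $\eta\in C_c^\infty(\Omega)$. The function
$\psi=\eta\circ X\inv$ is continuous with compact support. By the Lipschitz bound
on $\varphi_t\inv$ and \eqref{time}, it has weak derivatives with
\begin{equation}\label{bounds}
|\nabla\psi|\le C,\qquad|\partial_t\psi|\le C(1+m(t)).
\end{equation}
Its mollifications $\psi_n\in C_c^\infty(\Omega)$ converge to $\psi$ uniformly,
$\partial_t\psi_n$ converges in $L^2$, and $\nabla\psi_n$ converges boundedly
almost everywhere. Since $u\in L^2(\Omega)$, dominated convergence shows that
$D\psi_n$ converges in $L^2$. So does
$\partial_t\tilde\psi_n=(D\psi_n)\circ X$, and its limit is $\partial_t\eta$
because $\tilde\psi_n\to\eta$ uniformly. Thus \eqref{test} passes from
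$\tilde\psi_n$ to $\eta$. This proves \eqref{equiv}.

Now $D1=0$, so \eqref{equiv} gives $\partial_t\Phi=c\,\Phi$. The right side of
\eqref{equiv} thus reads
\[
\partial_t(\Phi\tilde f)=\Phi\tilde g+\tilde f\,\partial_t\Phi .
\]
By (b), $\Phi(\cdot,x)$ is absolutely continuous for almost every $x$, and it is
bounded below by $M\inv$. The product and quotient rules in one variable show
that the last equation is equivalent to $\partial_t\tilde f=\tilde g$. \qed
\end{proof}

The lemma says that $f\in G$ exactly when $\tilde f\in H^1(0,1;L^2(\omega))$.
Such a function has a value $\tilde f(t)\in L^2(\omega)$ at every $t\in[0,1]$, so
$f$ has the boundary values
\begin{equation}\label{trace}
f|_{\Gamma_0}=\tilde f(0),\qquad f|_{\Gamma_1}=\tilde f(1)\circ\varphi_1\inv .
\end{equation}
These are the usual traces, and they agree with those obtained in \cite{BC} by
continuous extension (Corollary~\ref{cor}). Let $\mathring G$ be the subspace of
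$G$ on which both vanish. The optimality system of \eqref{min} is: find $I\in G$
such that
\begin{equation}\label{primal}
a(I,v)=0,\quad\forall v\in\mathring G,\qquad I|_{\Gamma_j}=I_j,\quad j=0,1.
\end{equation}

\begin{remark}[Historical comments]
Lemma~\ref{lem} is the Lipschitz version of the equivalence in \cite{TYa}, and
statements of this type are called evolving space equivalences in \cite{AES}.
Changing variables in the weak formulation, testing with transported functions
and describing a flow by its density are familiar in the theory of transport by
rough fields; see \cite{CC,DGS}. We claim no priority for these devices. The
approach to least-squares advection through a curved Poincar\'e inequality goes
back to \cite{AP}. For regular velocities, \cite{BPP} also treats data at both
ends, using linear interpolation along streamlines. This agrees with
\eqref{formula} when $\dv u=0$.
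\end{remark}

\begin{theorem}[Existence, uniqueness and stability]\label{main}
Let Assumption~\ref{ass} hold. For all $I_0,I_1\in L^2(\omega)$, and in
particular for data in $H^{1/2}(\omega)$, problem \eqref{primal} has exactly one
solution $I\in G$. It is given by \eqref{formula}, it is the unique minimizer of
\eqref{min}, and
\[
\|I\|_G\le\sqrt3\,e^{dK}\big(\no{I_0}^2+\no{I_1}^2\big)^{1/2}.
\]
\end{theorem}

\begin{proof}
\emph{Existence.} Let $I$ be given by \eqref{formula}. At each point, $\tilde I$
is a convex combination of $I_0$ and $B$, so $\tilde I^2\le I_0^2+B^2$. Together
with \eqref{flux} and Lemma~\ref{lem}, this shows that $I\in G$. Its traces are
$I_0$ and $I_1$. For every $v\in G$, the lemma, \eqref{cov} and \eqref{flux} give
\begin{equation}\label{green}
a(I,v)=\int_\Omega\Phi\,\partial_t\tilde I\,\partial_t\tilde v
=\int_\omega\lambda\,\big(\tilde v(1)-\tilde v(0)\big).
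\end{equation}
This vanishes for $v\in\mathring G$, so $I$ solves \eqref{primal}.

\emph{Uniqueness.} If $v\in\mathring G$ and $Dv=0$, then $\tilde v$ is constant
in time by the lemma, and so $v=0$. This applies to the difference $v$ of two
solutions, which satisfies $a(v,v)=0$. It also shows that $I$ is the unique
minimizer, because $\nO{D(I+v)}^2=\nO{DI}^2+\nO{Dv}^2$ for $v\in\mathring G$.

\emph{Stability.} Taking $v=I$ in \eqref{green}, we obtain
\begin{align*}
\|I\|_G^2&=\int_\Omega\Phi\tilde I^2+\int_\omega\frac{(B-I_0)^2}{\gamma_1}\\
&\le3M\big(\no{I_0}^2+\no B^2\big)\le3M^2\big(\no{I_0}^2+\no{I_1}^2\big),
\end{align*}
which is the stated bound. \qed
\end{proof}

\begin{remark}[Test space]
The displayed optimality system in \cite{BC} lets the test function range over
$G$, whereas the proof there uses $\mathring G$, as we do. The latter is the
correct reading. Indeed, $a(I,I)=0$ forces $I_1\circ\varphi_1=I_0$ by
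\eqref{green}, and for such data \eqref{green} vanishes for all $v\in G$.
\end{remark}

The preparatory results of \cite{BC} were not used above. We now recover them,
and confirm that \eqref{trace} is the standard notion of trace.

\begin{corollary}[Traces, Poincar\'e inequality and density]\label{cor}
Under Assumption~\ref{ass}, $G$ is a Hilbert space contained in
$C([0,1];L^2(\omega))$, and \eqref{trace} gives the values at $t=0,1$. For
$f\in G$,
\[
\max_{0\le t\le1}\no{f(t)}^2\le2M^2\|f\|_G^2,\qquad
\nO f^2\le2M^2\big(\no{f(0)}^2+\nO{Df}^2\big).
\]
The subspace $H^1(\Omega)\cap G$ is dense in $G$. The map \eqref{trace} is the
unique continuous extension $G\to L^2(\Gamma)$ of the Sobolev trace on this
subspace, and it is surjective.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem} and \eqref{cov}, $f\mapsto\tilde f$ is an isomorphism from $G$
onto the Hilbert space $H^1(0,1;L^2(\omega))$. The operators
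$h\mapsto h\circ\varphi_t\inv$ on $L^2(\omega)$ have norm at most $\sqrt M$. They
are strongly continuous in $t$, since this holds for $h\in C_c(\omega)$ by
\eqref{time}. Hence $f(t)=\tilde f(t)\circ\varphi_t\inv$ is continuous in $t$.
For $f\in H^1(\Omega)\cap G$, the end values of this continuous representative
are the Sobolev traces. Next,
\[
\no{\tilde f(t)}^2\le2\no{\tilde f(s)}^2+2\nO{\partial_t\tilde f}^2,
\qquad s,t\in[0,1].
\]
Integrating in $s$ and using \eqref{cov} gives the first inequality. Setting
$s=0$ and integrating in $t$ gives the second. Smooth functions with compact
support in $[0,1]\times\omega$ are dense in $H^1(0,1;L^2(\omega))$. Their
compositions with $X\inv$ satisfy \eqref{bounds}, and so lie in
$H^1(\Omega)\cap G$. This proves density, and with it the uniqueness of the
extension. Surjectivity follows from Theorem~\ref{main}. \qed
\end{proof}

The trace space of $G$ is therefore $L^2(\Gamma)$, rather than $H^{1/2}(\Gamma)$
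as stated in \cite{BC}.

\subsubsection{An Example for Fixed $u$.}

Assumption~\ref{ass} does admit flows that are not $C^1$. Take $\omega=(0,1)$ and
$u(x)=\min\{x,|x-\frac12|,1-x\}$. For $0<|x-\frac12|<\frac1{4e}$ we have
$\varphi_t(x)-\frac12=e^{\pm t}(x-\frac12)$ and $\Phi=e^{\pm t}$, where the sign
is that of $x-\frac12$. With $I_0=0$ and $I_1=1$, formula \eqref{formula} gives
\[
I=\frac{e^t-1}{e-1}\ \text{ just left of }x=\tfrac12,\qquad
I=\frac{1-e^{-t}}{1-e^{-1}}\ \text{ just right of }x=\tfrac12 .
\]
For $0<t<1$ the first value is less than $t$ and the second is greater than $t$.
The solution thus jumps across a streamline and lies outside $H^1(\Omega)$,
although both images are constant.

\section{Summary}\label{sec:summary}

Under Assumption~\ref{ass}, the inner problem is well-posed for all square
integrable images. Lemma~\ref{lem} turns the material derivative into a time
derivative without differentiating the flow in space. Existence and stability
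are then read off from the single identity \eqref{green}, and uniqueness holds
because a function with zero material derivative is constant along streamlines.
The velocity was fixed throughout. We have not addressed the outer problem or
the convergence of the finite element method of \cite{BC}. The example shows that
error estimates based on $H^1$ regularity of the solution would need more than
Assumption~\ref{ass}.

\begin{thebibliography}{99}

\bibitem{AES} A.~Alphonse, C.~M.~Elliott, and B.~Stinner. An abstract framework
for parabolic PDEs on evolving spaces. arXiv:1403.4500, 2014.

\bibitem{AP} P.~Az\'erad and J.~Pousin. In\'egalit\'e de Poincar\'e courbe pour
le traitement variationnel de l'\'equation de transport. \emph{C. R. Acad. Sci.
Paris S\'er. I}, 322:721--727, 1996.

\bibitem{BPP} O.~Besson, M.~Picq, and J.~Pousin. A transport for imaging process.
arXiv:1206.5406, 2012.

\bibitem{BG} P.~B.~Bochev and M.~D.~Gunzburger. \emph{Least-Squares Finite
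Element Methods}. Springer, 2009.

\bibitem{BC} A.~Bock and C.~Cotter. Space-time metamorphosis. arXiv:2005.08743,
2020.

\bibitem{CC} L.~Caravenna and G.~Crippa. Uniqueness and Lagrangianity for
solutions with lack of integrability of the continuity equation.
arXiv:1608.04324, 2016.

\bibitem{DGS} C.~De~Lellis, P.~Gwiazda, and A.~\'Swierczewska-Gwiazda. Transport
equation with integral terms. arXiv:1602.03193, 2016.

\bibitem{DMMO} H.~De~Sterck, T.~A.~Manteuffel, S.~F.~McCormick, and L.~Olson.
Least-squares finite element methods and algebraic multigrid solvers for linear
hyperbolic PDEs. \emph{SIAM J. Sci. Comput.}, 26:31--54, 2004.

\bibitem{ENR} A.~Effland, S.~Neumayer, and M.~Rumpf. Convergence of the time
discrete metamorphosis model on Hadamard manifolds. arXiv:1902.10930, 2019.

\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy. \emph{Measure Theory and Fine
Properties of Functions}. CRC Press, 1992.

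\bibitem{HTY} D.~D.~Holm, A.~Trouv\'e, and L.~Younes. The Euler--Poincar\'e theory
of metamorphosis. \emph{Quart. Appl. Math.}, 67:661--685, 2009. arXiv:0806.0870.

\bibitem{MY} M.~I.~Miller and L.~Younes. Group actions, homeomorphisms, and
matching: a general framework. \emph{Int. J. Comput. Vis.}, 41:61--84, 2001.

\bibitem{RY} C.~L.~Richardson and L.~Younes. Metamorphosis of images in
reproducing kernel Hilbert spaces. arXiv:1409.6573, 2014.

\bibitem{TYa} A.~Trouv\'e and L.~Younes. Local geometry of deformable templates.
\emph{SIAM J. Math. Anal.}, 37:17--59, 2005.

\bibitem{TYb} A.~Trouv\'e and L.~Younes. Metamorphoses through Lie group action.
\emph{Found. Comput. Math.}, 5:173--198, 2005.

\end{thebibliography}
\end{document}
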